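# Optimal Control of Semilinear Parabolic Systems with Bottleneck Constraints that Close on a Thin Set

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study distributed and boundary control of reaction-diffusion systems in $n$ space dimensions under mixed constraints $Bu\le g(x,t,y)$ with a constant matrix $B$. The theorem of Bergounioux and Tröltzsch on bounded Lagrange multipliers requires the bottleneck to stay uniformly open along the optimal state. We show that it may close on a set of zero $n$-dimensional parabolic Hausdorff measure, if the reduced gradient of the cost is bounded and the control can supply the closing constraint directly. This supply condition consists of local density and sign conditions. We assume no comparison principle for the system and no separate Slater condition.

More generally, let the supply pass through $N$ equations, and let gradients and multipliers be taken in $L^r$, $1<r\le\infty$. The critical dimension is then $n+2-2Nr'$ for distributed supply and $n+1-(2N-1)r'$ for boundary supply, when these numbers are positive. Examples show that they cannot be increased. The proofs use a capacity that vanishes if and only if all finitely additive multipliers for $L^r$ gradients are $L^r$ functions.

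**Keywords:** parabolic system, optimal control, bottleneck problem, regular Lagrange multiplier, Hausdorff measure

**AMS subject classification.** 49K20, 90C48, 35K57

## 1 Setting of the problem

We work on a bounded connected Lipschitz domain $\Omega\subset\mathbb R^n$, with $Q=\Omega\times]0,T[$ and $\Sigma=\partial\Omega\times]0,T[$. Points of $\overline Q$ are written $z=(x,t)$. Let $m$ be the measure on $\overline Q$ given by $dx\,dt$ on $Q$ and $d\sigma\,dt$ on $\Sigma$. The spaces $L^r$, their norms $\|\cdot\|_r$ and the words "almost everywhere" refer to $m$. Thus a measurable function has a distributed part and a boundary part, which are unrelated.

The state $y=(y_1,\dots,y_k)$ and the control $u=(u_1,\dots,u_l)$ are linked by

$$
\left\{\begin{aligned}
\partial_ty_i+A_iy_i&=f_i(z,y)+(Eu)_i&&\text{in }Q,\\
\partial_{\nu_{A_i}}y_i&=f_i(z,y)+(Eu)_i&&\text{on }\Sigma,\\
y(\cdot,0)&=y_o&&\text{in }\Omega .
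\end{aligned}\right.\tag{1.1}
$$

The control problem is

$$
(\mathcal P)\qquad\begin{cases}\min\ J(y,u)\\ (y,u)\in C(\overline Q)^k\times(L^\infty)^l\ \text{ solves (1.1)}\\ Bu\le g(z,y)\ \text{ a.e.}\end{cases}
$$

The following assumptions are in force throughout.

**(A1)** $A_i=-\operatorname{div}(\mathsf A_i(x)\nabla\,\cdot\,)$, where $\mathsf A_i$ is symmetric, measurable, bounded and uniformly elliptic. The function $y_o$ is continuous on $\overline\Omega$, the matrix $E$ has entries in $L^\infty$, and $B\in\mathbb R^{M\times l}$ is constant.

**(A2)** $f$ and $g$ are measurable in $z$ and of class $C^1$ in $y$. On bounded sets of $y$, the derivatives $f_y$ and $g_y$ are bounded and uniformly continuous in $y$, uniformly in $z$. Moreover, $g(\cdot,0)$ is bounded, and $f(\cdot,0)$ is integrable with some exponent larger than $n/2+1$ on $Q$ and larger than $n+1$ on $\Sigma$.

The model case is the scalar problem of Bergounioux and Tröltzsch [4], where $k=l=1$, $E=1$ and the constraints are

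$$
0\le u\le u_b,\qquad u\le c+\beta y .\tag{1.2}
$$

Here $c,\beta,u_b\in L^\infty$, and the bound $u_b$ may be absent. For a smooth domain and operator, a quadratic tracking cost, $\beta\ge0$ and $c\ge\delta>0$, they prove that bounded multipliers exist if the optimal state satisfies

$$
c+\beta\bar y\ge\delta>0\quad\text{a.e.}\tag{1.3}
$$

This is their assumption (A3). We ask how large the set on which it fails may be.

Fix a feasible pair $(\bar y,\bar u)$ and an exponent $1<r\le\infty$ with conjugate $r'$. Put

$$
a=f_y(\cdot,\bar y),\qquad \bar g_y=g_y(\cdot,\bar y),\qquad q=g(\cdot,\bar y)-B\bar u\ge0 .
$$

Let $\zeta=Sh$ solve (1.1) with right-hand side $a\zeta+Eh$ and zero initial value, and set $\Lambda h=Bh-\bar g_ySh$. Local optimality is understood in $C(\overline Q)^k\times(L^\infty)^l$.

A cost $J$, defined near $(\bar y,\bar u)$, is **of class $r$** if it is Fréchet differentiable at this point and

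$$
J'(\bar y,\bar u)(Sh,h)=\int F\cdot h\,dm\qquad\text{for all }h\in L^\infty
$$

with a reduced gradient $F\in L^r$. The tracking cost of [4] is of class $\infty$, by Hölder's inequality and the kernel bounds of Section 2.

A **generalized multiplier** for $F$ is a functional $\mu\in((L^\infty)^M)^*$ with

$$
\mu\ge0,\qquad\langle\mu,q\rangle=0,\qquad\int F\cdot h\,dm+\langle\mu,\Lambda h\rangle=0\quad\forall h\in L^\infty .\tag{1.4}
$$

It is a **Lagrange multiplier** if it is an integrable function. In that case, if $J'$ has densities $J_y$, $J_u$ and a terminal density $J_T$, the last relation in (1.4) is the usual system

$$
\begin{gathered}
-p_t+Ap-a^\top p=J_y-\bar g_y^\top\mu\ \text{ in }Q,\qquad \partial_{\nu_A}p-a^\top p=J_y-\bar g_y^\top\mu\ \text{ on }\Sigma,\\
p(T)=J_T,\qquad J_u+E^\top p+B^\top\mu=0\ \text{ a.e.},
\end{gathered}\tag{1.5}
$$

where $A=\operatorname{diag}(A_i)$ and $p$ is defined by transposition.

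To express (1.3) for $(\mathcal P)$, let $\mathcal E$ be the finite, possibly empty, set of vertices of

$$
\Big\{e\in\mathbb R^M:\ e\ge0,\ \sum_je_j=1,\ B^\top e=0\Big\}.
$$

By Farkas' lemma, $Bu\le g(z,y)$ has a solution $u$ if and only if $e\cdot g(z,y)\ge0$ for all $e\in\mathcal E$. These inequalities are pure state constraints hidden in $(\mathcal P)$. We write

$$
\gamma_e=e\cdot g(\cdot,\bar y)=e\cdot q,\qquad\beta_e=\bar g_y^\top e,\qquad Z_e^\delta=\{\gamma_e\le\delta\},\qquad Z^\delta=\bigcup_{e\in\mathcal E}Z_e^\delta,\qquad Z=Z^0 .
$$

The bottleneck closes on the compact **contact set**

$$
K=\bigcap_{\delta>0}\operatorname{supp}\big(m|_{Z^\delta}\big).
$$

Up to null sets, $Z\subset K$, and by compactness every neighbourhood of $K$ contains $Z^\delta$ for small $\delta>0$. For (1.2) with $u_b\ge\delta$, condition (1.3) says that $K=\emptyset$.

We measure $K$ in the metric $\varrho(z,z')=\max\{|x-x'|_\infty,|t-t'|^{1/2}\}$. Its open balls are $P_\rho(z)$, their past halves are $P^-_\rho(z)=P_\rho(z)\cap\{t'<t\}$, and $\mathcal H^\kappa$ and $\dim$ denote its Hausdorff measures and dimension. The sets $Q$, $\Sigma$ and $\Omega\times\{t\}$ have dimensions $n+2$, $n+1$ and $n$.

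Our main result, Theorem 4.2, gives multipliers in $L^r$ for every cost of class $r$ under two hypotheses. The first is the local supply condition of Definition 4.1: on a set of positive density before each contact point, the control can be moved so as to open the bottleneck through a chain of $N$ equations. The second is that $\kappa>0$ and $\mathcal H^\kappa(K)=0$, where

$$
\kappa=n+2-2Nr'\quad\text{(distributed supply)},\qquad\kappa=n+1-(2N-1)r'\quad\text{(boundary supply)}.
$$

For (1.2) and bounded multipliers, both numbers equal $n$. Section 5 shows that they cannot be increased and that the density requirement cannot be dropped.

The result of [4] was extended by Arada and Raymond [2], Rösch and Tröltzsch [14], Casas and Tröltzsch [7], Khanh and Kien [12] and, for an infinite horizon, Khanh [11]. Some of these papers allow constraints that are nonlinear in $u$, which we do not. They obtain regular multipliers from a uniform separation or regularity condition on the almost active constraints. For $(\mathcal P)$, conditions of this kind force $K=\emptyset$. Bonnans and Tiba [5] treat by penalization a parabolic bottleneck problem that violates the standard qualification condition.

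For ordinary differential equations, contact points correspond to the phase points of Dubovitskii and Milyutin, at which singular multipliers appear; see [8]. Becerril and Cortez [3] give conditions under which the singular part vanishes, and bounds for its mass. For pure elliptic state constraints, potential theory is used in [6] to exclude very singular multipliers.

Our plan is the following. As in [14], we split a generalized multiplier by the Yosida–Hewitt theorem. The mass of its singular part is bounded by $\|F\|_r\|h\|_{r'}$ for every direction $h$ that opens the bottleneck. When $K$ is thin, we construct such directions with arbitrarily small norm from short, tall pulses of the control. This adapts the classical comparison of capacities with Hausdorff measures [1]. A packing property of the pulses makes the remaining couplings negligible, whatever their signs, and so replaces the comparison principle. Sharpness is understood as in Gould and Tolle [9], by varying the cost at a fixed feasible point.

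## 2 Estimates for the state system

### 2.1 Heat kernels

The Neumann heat kernel $G_i$ of $A_i$ is continuous on $\overline\Omega\times\overline\Omega\times]0,\infty[$, and there are positive constants such that

$$
c_1t^{-n/2}e^{-|x-\xi|^2/(c_1t)}\le G_i(x,\xi,t)\le c_2t^{-n/2}e^{-c_0|x-\xi|^2/t},\qquad0<t\le T .\tag{2.1}
$$

See [10, Chapter 3]. That result applies because $\Omega$ is a uniform domain whose inner metric is equivalent to the Euclidean one.

We write $G_i\varphi(z)=\int_{t'<t}G_i(x,x',t-t')\varphi(z')\,dm(z')$ and $G=\operatorname{diag}(G_i)$. For $s\ge2$, let $H_s$ be the integral operator, with respect to $m$, whose kernel is

$$
H_s(z,z')=(t-t')^{(s-n-2)/2}\,e^{-c_0|x-x'|^2/(t-t')}\,1_{\{t'<t\}} .
$$

Then $G_i\le c_2H_2$ and $H_{s+1}\le\sqrt T\,H_s$. If $s\le n+2$, then $H_s(z,z')\le C\varrho(z,z')^{s-n-2}$.

**Lemma 2.1** *Let $s,s'\ge2$, $L>0$ and $\varphi\ge0$.*

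*(i) $H_s(1_QH_{s'}\varphi)\le CH_{s+s'}\varphi$ and $H_sH_{s'}\varphi\le CH_{s+s'-1}\varphi$.*

*(ii) $(LH_2)^iH_s\varphi\le\varepsilon_iH_s\varphi$ with $\sum_i\varepsilon_i<\infty$. Hence a bounded function $v\ge0$ with $v\le LH_2v+H_s\varphi$ satisfies $v\le CH_s\varphi$.*

*(iii) $H_2$ and its transpose $H_2^*$ are bounded from $L^b$ to $L^{b_1}$ if $0\le1/b-1/b_1\le1/(n+2)$.*

*Proof* - Let $\tau=\tau_1+\tau_2$. For a suitable point $\xi_0$,

$$
\frac{|x-\xi|^2}{\tau_1}+\frac{|\xi-x'|^2}{\tau_2}=\frac{|x-x'|^2}{\tau}+\frac{\tau}{\tau_1\tau_2}|\xi-\xi_0|^2 .
$$

The Gaussian corresponding to the last term has integral at most $C(\tau_1\tau_2/\tau)^{n/2}$ over $\Omega$ and at most $C(\tau_1\tau_2/\tau)^{(n-1)/2}$ over $\partial\Omega$. Integrating in time, we bound the compositions of the two kernels over $Q$ and over $\Sigma$ by

$$
C\,\mathrm B\big(\tfrac s2,\tfrac{s'}2\big)H_{s+s'}\qquad\text{and}\qquad C\,\mathrm B\big(\tfrac{s-1}2,\tfrac{s'-1}2\big)H_{s+s'-1},
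$$

respectively. Here $\mathrm B$ is the Beta function and $C$ does not depend on $s,s'$. This proves (i).

Iteration gives (ii) with $\varepsilon_i=\prod_{j=0}^{i-1}\big(CL\,\mathrm B(\frac12,\frac{s+j-1}2)\big)$, where the factors tend to zero.

Finally, $H_2(z,\cdot)$ and $H_2(\cdot,z)$ are uniformly bounded in $L^b$ for $b<1+1/n$, in particular for $b=(n+2)/(n+1)$. Young's inequality for integral operators gives (iii). ■

By continuity and uniform integrability of its kernel, $G$ maps bounded functions to continuous ones. Duhamel's formula turns (1.1) into

$$
y-\bar y=G\big(f(\cdot,y)-f(\cdot,\bar y)+E(u-\bar u)\big).
$$

By Lemma 2.1 (ii), the map $\zeta\mapsto\zeta-G(a\zeta)$ is invertible on $C(\overline Q)^k$. The implicit function theorem shows that the solutions near $(\bar y,\bar u)$ form the graph of a $C^1$ map $u\mapsto y(u)$, with $y'(\bar u)=S$.

### 2.2 Stages of the system

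Some components may be reached by the control only through others. To record this, we fix integers $\pi(1),\dots,\pi(k)\ge1$, called **stages**, such that

- the $i$-th row of $E$ vanishes if $\pi(i)>1$,
- $a_{ij}=0$ on $Q$ if $\pi(j)<\pi(i)-1$,
- $a_{ij}=0$ on $\Sigma$ if $\pi(j)<\pi(i)$.

This is no restriction on the system, since $\pi\equiv1$ is always allowed.

**Lemma 2.2** *Let $h\in L^\infty$ and $\zeta=Sh$.*

*(i) $|\zeta_i|\le CH_{2\pi(i)}|h|$ everywhere on $\overline Q$.*

*(ii) Let $V$ be open in $\overline Q$, and let $h$ vanish within distance $\rho_0>0$ of $\overline Q\setminus V$. Define recursively*

$$
\zeta_i^0=G_i(Eh)_i\ \text{ if }\pi(i)=1,\qquad\zeta_i^0=G_i\Big(1_{Q\cap V}\sum_{\pi(j)=\pi(i)-1}a_{ij}\zeta_j^0\Big)\ \text{ if }\pi(i)>1 .
$$

*Then $|\zeta_i-\zeta_i^0|\le C\big(H_{2\pi(i)+1}|h|+\|h\|_1\big)$, where $C$ may depend on $\rho_0$.*

*Proof* - (i) Put $v_N=\sum_{\pi(i)\ge N}|\zeta_i|$. The equation $\zeta=G(a\zeta+Eh)$ gives

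$$
v_1\le CH_2v_1+CH_2|h|,\qquad v_N\le CH_2v_N+CH_2(1_Qv_{N-1})\quad(N\ge2).
$$

Induction and Lemma 2.1 yield $v_N\le CH_{2N}|h|$.

(ii) We have

$$
\zeta_i-\zeta_i^0=G_i\Big(\sum_{\pi(j)\ge\pi(i)}a_{ij}\zeta_j\Big)+G_i\Big(\sum_{\pi(j)=\pi(i)-1}a_{ij}\big[1_{Q\cap V}(\zeta_j-\zeta_j^0)+1_{Q\setminus V}\zeta_j\big]\Big).
$$

The first term is bounded in modulus by $CH_2H_{2\pi(i)}|h|\le CH_{2\pi(i)+1}|h|$. Outside $V$, part (i) gives $|\zeta_j|\le C\|h\|_1$. The claim follows by induction on the stage, using the first inequality of Lemma 2.1 (i). ■

## 3 Linearization and generalized multipliers

We begin with the standard Fritz John rule and a converse.

**Lemma 3.1** *(i) If $(\bar y,\bar u)$ is locally optimal for a cost with reduced gradient $F$, there are $\lambda_0\ge0$ and a generalized multiplier $\mu$ for $\lambda_0F$, with $(\lambda_0,\mu)\ne0$.*

*(ii) If $F\in L^r$ has a generalized multiplier, then $(\bar y,\bar u)$ is locally optimal for a $C^1$ cost $J(u)$ with $J'(\bar u)=F$. If $f$ and $g$ are affine in $y$, one can take $J(u)=\int F\cdot u\,dm$.*

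*Proof* - (i) Suppose that $\int F\cdot h\,dm<0$ and $\Lambda h-\lambda q\le-\varepsilon$ componentwise, for some $\lambda\ge0$ and $\varepsilon>0$. Then $\bar u+sh$ is feasible and has a smaller cost for small $s>0$, which is impossible. Hence the convex cone

$$
\Big\{\Big(\int F\cdot h\,dm,\ \Lambda h-\lambda q\Big):\ h\in L^\infty,\ \lambda\ge0\Big\}
$$

does not meet the interior of the negative cone of $\mathbb R\times(L^\infty)^M$. A separating functional $(\lambda_0,\mu)$ has the required properties.

(ii) The function $J(u)=\langle\mu,g(\cdot,y(u))-Bu\rangle$ vanishes at $\bar u$ and is nonnegative at nearby feasible points. Its derivative at $\bar u$ is $F$ by (1.4). It is affine if the data are. ■

For a function $v$ with values in $\mathbb R^M$, let $[v]_+(z)$ be the largest of $0$ and the numbers $v_j(z)$ with $q_j(z)=0$. The **linearized cone** is the convex cone

$$
\mathcal C=\{h\in L^\infty:\ [\Lambda h]_+=0\ \text{a.e.}\}.
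$$

**Definition 3.1** *A direction $h\in\mathcal C$ is **opening** if there is $\lambda\ge0$ such that*

$$
\beta_e\cdot Sh+\lambda\gamma_e\ge1\quad\text{a.e., for all }e\in\mathcal E .\tag{3.1}
$$

*It is **closing** if (3.1) holds with $-Sh$ in place of $Sh$. We set*

$$
\operatorname{cap}_r=\inf\{\|h\|_{r'}:\ h\text{ is opening}\},\qquad\inf\emptyset=\infty .
$$

For (3.1), it suffices that $\beta_e\cdot Sh\ge1$ a.e. on $Z_e^\delta$ for some $\delta>0$ and all $e$. In particular, $h=0$ is opening if $K=\emptyset$.

**Lemma 3.2** *Assume $m(Z)=0$. For every bounded scalar function $v\ge0$ there is $h_v\in L^\infty$ with*

$$
|h_v|\le C(v+H_2v),\qquad(\Lambda h_v)_j\le-v\ \text{ a.e. on }\{q_j=0\},\quad j=1,\dots,M .
$$

*In particular, $h+h_v\in\mathcal C$ if $h\in L^\infty$ and $v=[\Lambda h]_+$.*

*Proof* - For almost every $z$, the set $\{j:q_j(z)=0\}$ contains the support of no $e\in\mathcal E$. The corresponding rows of $B$ are therefore positively linearly independent. By Gordan's theorem there is $\omega(z)\in\mathbb R^l$ with $(B\omega)_j\le-1$ for these $j$. We choose one vector for each index set. Then $\omega$ is measurable and bounded in terms of $B$ alone.

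By Lemma 2.2 there is $L$ such that $|\bar g_yS(\psi\omega)|\le LH_2\psi$ for all bounded $\psi\ge0$. Take $\psi=\sum_{i\ge0}(LH_2)^iv$. Then $\psi=v+LH_2\psi$ and $\psi\le v+CH_2v$. The direction $h_v=\psi\omega$ satisfies $(\Lambda h_v)_j\le-\psi+LH_2\psi=-v$ on $\{q_j=0\}$. ■

By the Yosida–Hewitt theorem [16], a nonnegative functional on $(L^\infty)^M$ has a unique decomposition $\mu=\mu_a+\mu_s$ into nonnegative parts, where $\mu_a$ is an integrable function and $\mu_s$ is singular. Singular means that there are sets $X_i$ with $m(X_i)\to0$ and $\langle\mu_s,v\rangle=\langle\mu_s,1_{X_i}v\rangle$ for all $v$. We write $\|\mu_s\|=\langle\mu_s,\mathbf 1\rangle$, where $\mathbf 1=(1,\dots,1)$.

**Lemma 3.3** *Let $\mu$ be a generalized multiplier for $F\in L^r$.*

*(i) $\|\mu_s\|\le\|F\|_r\|h\|_{r'}$ for every opening direction $h$.*

*(ii) If $m(Z)=0$ and $\mu_s=0$, then $\|\mu\|_r\le C\|F\|_r$.*

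*Proof* - Since $q\ge0$, both $\mu_a$ and $\mu_s$ annihilate $q$.

(i) Insert $1_{X_i}\tilde h$ in (1.4), where $\tilde h\in L^\infty$ is arbitrary. By Lemmas 2.2 (i) and 2.1 (iii), $S(1_{X_i}\tilde h)\to0$ uniformly. In the limit,

$$
\langle\mu_s,B\tilde h\rangle=0\qquad\forall\tilde h\in L^\infty .\tag{3.2}
$$

Take $\lambda$ as in (3.1) and put $v=\bar g_ySh+\lambda q-\mathbf 1$. Then $e\cdot v\ge0$ for all $e\in\mathcal E$, so the polyhedron $\{\xi:B\xi\le v(z)\}$ is nonempty for almost every $z$.

A minimal face of this polyhedron is the solution set of a subsystem of equations $B_{\mathcal A}\xi=v_{\mathcal A}(z)$; see [15, Theorem 8.4]. It therefore contains $B_{\mathcal A}^\dagger v_{\mathcal A}(z)$, where $\dagger$ denotes the pseudoinverse. At each $z$, choose the first index set $\mathcal A$ for which this point lies in the polyhedron. This gives $\tilde h\in L^\infty$ with $B\tilde h\le v$.

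By (3.2), $\langle\mu_s,v\rangle\ge0$. Using (1.4), (3.2) and $h\in\mathcal C$, we obtain

$$
\|\mu_s\|\le\langle\mu_s,\bar g_ySh\rangle=\int F\cdot h\,dm+\int\mu_a\cdot\Lambda h\,dm\le\int F\cdot h\,dm .
$$

(ii) For every bounded $v\ge0$, Lemmas 3.2 and 2.1 (iii) give

$$
\int v\sum_j\mu_j\,dm\le-\int\mu\cdot\Lambda h_v\,dm=\int F\cdot h_v\,dm\le C\|F\|_r\|v\|_{r'} .
$$

The estimate follows by duality. ■

The next lemma shows that the bound in (i) is exact.

**Lemma 3.4** *Assume $m(Z)=0$ and $0<\alpha<\operatorname{cap}_r$. There are $F$ with $\|F\|_r\le1$ and a generalized multiplier $\mu$ for $F$ with $\|\mu_s\|=\alpha$. Moreover, $\langle\mu_s,\Lambda h\rangle\ge\alpha$ for every closing direction $h$.*

*Proof* - The set $\mathcal E$ is nonempty because $\operatorname{cap}_r>0$. The convex set

$$
\{(\beta_e\cdot Sh+\lambda\gamma_e)_{e\in\mathcal E}:\ h\in\mathcal C,\ \|h\|_{r'}\le\alpha,\ \lambda\ge0\}\subset(L^\infty)^{\mathcal E}
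$$

is disjoint from $\{v:v_e\ge1\text{ for all }e\}$, which has interior points. Separation gives functionals $\nu_e\ge0$ with $\sum_e\langle\nu_e,1\rangle=1$ such that $\sum_e\langle\nu_e,v_e\rangle\le1$ on the first set.

Letting $\lambda\to\infty$, we find $\langle\nu_e,\gamma_e\rangle=0$. Hence $\nu_e$ is carried by $Z_e^\delta$ for every $\delta>0$. Since $m(Z^\delta)\to0$ as $\delta\to0$, the functional

$$
\langle\eta,v\rangle=\alpha\sum_e\langle\nu_e,e\cdot v\rangle
$$

is singular. It is nonnegative, has mass $\alpha$ and annihilates $q$. Since $B^\top e=0$,

$$
-\langle\eta,\Lambda h\rangle=\alpha\sum_e\langle\nu_e,\beta_e\cdot Sh\rangle .\tag{3.3}
$$

This expression is at most $-\alpha$ for closing $h$. By homogeneity it is at most $\|h\|_{r'}$ for all $h\in\mathcal C$. For arbitrary $h\in L^\infty$, its modulus is at most $C\|h\|_{n+2}$.

Let $b=\max\{r',n+2\}$. Apply these bounds to $h+h_v$ and $h_v$, with $v=[\Lambda h]_+$. This gives

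$$
-\langle\eta,\Lambda h\rangle\le\|h\|_{r'}+C\big\|[\Lambda h]_+\big\|_b\qquad\forall h\in L^\infty .
$$

Regard the left-hand side as a linear functional on the graph of $\Lambda$. By the Hahn–Banach theorem, it extends to a functional $(F,\mu_a)$ on $(L^{r'})^l\times(L^b)^M$ that is dominated by the sublinear function $(h,v)\mapsto\|h\|_{r'}+C\|[v]_+\|_b$.

The domination gives $\|F\|_r\le1$, $\mu_a\ge0$, and $(\mu_a)_j=0$ on $\{q_j>0\}$. Thus $\mu=\mu_a+\eta$ satisfies (1.4), and $\mu_s=\eta$. ■

## 4 Existence of multipliers in $L^r$

### 4.1 An exact criterion

**Theorem 4.1** *Under (A1)–(A2), the following properties of a feasible pair $(\bar y,\bar u)$ are equivalent.*

*(a) $\operatorname{cap}_r=0$.*

*(b) For every $F\in L^r$, every generalized multiplier for $F$ is a function in $L^r$.*

*They imply*

*(c) For every cost of class $r$ for which $(\bar y,\bar u)$ is locally optimal, there is a Lagrange multiplier $\mu$ with $\|\mu\|_r\le C\|F\|_r$.*

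*The constant depends only on $\Omega$, $T$, $r$, the $A_i$, $B$ and bounds for $a$, $E$, $\bar g_y$.*

*Conversely, assume that $m(Z)=0$, that a closing direction exists, and that $\operatorname{cap}_r>0$. Then $(\bar y,\bar u)$ is locally optimal for a $C^1$ cost of class $r$ that has no Lagrange multiplier, even in $L^1$. If $f$ and $g$ are affine in $y$, this cost can be taken linear.*

*Proof* - Assume (a). Every opening direction satisfies $\beta_e\cdot Sh\ge1$ on $Z_e^0$, so that $m(Z)\le C\|Sh\|_1\le C\|h\|_{r'}$. Hence $m(Z)=0$, and Lemma 3.3 gives (b) together with the estimate. The pair in Lemma 3.1 (i) then satisfies $\|\mu\|_r\le C\lambda_0\|F\|_r$. Therefore $\lambda_0>0$, and (c) follows.

Assume now that (a) fails. If $m(Z)=0$, Lemma 3.4 shows that (b) fails. Otherwise $m(Z_e^0)>0$ for some $e$. Since $m$ has no atoms, there is $\varphi\ge0$, vanishing outside $Z_e^0$, that belongs to $L^b$ for all $b<r$ but not to $L^r$. Put $\mu=\varphi e$. By Lemmas 2.2 (i) and 2.1 (iii),

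$$
|\langle\mu,\Lambda h\rangle|=\Big|\int\varphi\,\beta_e\cdot Sh\,dm\Big|\le C\|H_2^*\varphi\|_r\|h\|_{r'},\qquad\|H_2^*\varphi\|_r<\infty .
$$

So $\mu$ is a generalized multiplier for some $F\in L^r$, and (b) fails again.

For the converse statement, take $F$ and $\mu$ from Lemma 3.4. Put $\mu^i=(\mu_a-i\mathbf 1)^++\mu_s$. The difference $\mu-\mu^i$ is a bounded function, and $\|\Lambda h\|_1\le C\|h\|_1$. Hence $\mu^i$ is a generalized multiplier for some $F_i\in L^r$. For a closing direction $h$ and large $i$,

$$
\int F_i\cdot h\,dm\le-\int(\mu_a-i\mathbf 1)^+\cdot\Lambda h\,dm-\alpha<0 .
$$

An integrable multiplier $\tilde\mu$ for $F_i$ would give $\int F_i\cdot h\,dm=-\int\tilde\mu\cdot\Lambda h\,dm\ge0$, because $h\in\mathcal C$. So there is none. Lemma 3.1 (ii) provides the cost. ■

**Remark 4.1** *If $m(Z)=0$, Lemmas 3.3 and 3.4 show that $\operatorname{cap}_r$ is the supremum of $\|\mu_s\|$ over all generalized multipliers for gradients with $\|F\|_r\le1$. Note also that the constant in (c) does not depend on the size of the gaps $\gamma_e$.*

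### 4.2 Thin contact sets

For an integer $N\ge1$ and $\ell\in\{n+2,n+1\}$ we put

$$
D=n+2-2N,\qquad\kappa=\ell-(\ell-D)\,r' .\tag{4.1}
$$

These are the two values of $\kappa$ announced in Section 1. We have $\kappa\le D\le n$, and $\kappa=D$ if $r=\infty$.

**Definition 4.1** *A point of $K$ satisfies the **supply condition** of type $(N,\ell)$ if there are an open neighbourhood $V$ of it in $\overline Q$, a number $\theta>0$, a function $w\in(L^\infty)^l$ and a measurable set $I$ with the properties below. We require $I\subset Q$ if $\ell=n+2$, and $I\subset\Sigma$ if $\ell=n+1$. Some of the components $y_i$ may first be replaced by $-y_i$.*

**(S1)** *$m(I\cap P_\rho^-(z))\ge\theta\rho^\ell$ for all $z\in K\cap V$ and $0<\rho<\theta$.*

**(S2)** *$[Bw]_+=0$ and $Ew\ge0$ a.e. on $I$.*

**(S3)** *$a_{ij}\ge0$ a.e. on $Q\cap V$ whenever $\pi(j)+1=\pi(i)\le N$.*

**(S4)** *Let $e\in\mathcal E$ be such that $V_e=V\cap Z_e^\theta$ has positive measure. Then, a.e. on $V_e$, we have $(\beta_e)_i=0$ if $\pi(i)<N$ and $(\beta_e)_i\ge0$ if $\pi(i)=N$. Moreover, there are indices $i_1,\dots,i_N$ with $\pi(i_j)=j$ such that, almost everywhere,*

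$$
(Ew)_{i_1}\ge\theta\ \text{ on }I,\qquad a_{i_{j+1}i_j}\ge\theta\ \text{ on }Q\cap V\ \ (j<N),\qquad(\beta_e)_{i_N}\ge\theta\ \text{ on }V_e .
$$

For $N=1$, no sign is imposed on any entry of $a$. Condition (S2) concerns only the exactly active constraints, so the room left for the control may tend to zero at $K$ at any rate. Condition (S1) excludes contact at $t=0$.

**Theorem 4.2** *Assume (A1)–(A2). Suppose that every point of $K$ satisfies a supply condition, whose type may depend on the point, with*

$$
\kappa>0\qquad\text{and}\qquad\mathcal H^\kappa(K\cap V)=0 .
$$

*Then $\operatorname{cap}_r=0$. Consequently, if $(\bar y,\bar u)$ is locally optimal for a cost of class $r$, there is a Lagrange multiplier with $\|\mu\|_r\le C\|F\|_r$, and every generalized multiplier is such a function.*

*Proof* - Since $\kappa\le n$ and $m(P_\rho(z))\le C\rho^{n+1}$ for $\rho\le1$, we have $m(K)=0$. Hence $m(Z)=0$, and Lemma 3.2 is available.

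Write $K$ as a finite union of nonempty compact sets, each contained in one of the neighbourhoods $V$. Fix one such set $K'\subset V$, with its data $N,\ell,\theta,w,I$. Let $\varepsilon>0$ be small. All constants below are independent of $\varepsilon$, and $o(1)$ refers to uniform convergence as $\varepsilon\to0$.

*Step 1. A cover with a packing property.* A dyadic cube of side $\rho=2^{-i}$ is a set $\rho(\xi+[0,1[^n)\times\rho^2(\tau+[0,1[)$ with $(\xi,\tau)\in\mathbb Z^{n+1}$. Since $K'$ is compact and $\mathcal H^\kappa(K')=0$, it has a finite cover by dyadic cubes $R$ whose sides satisfy $\sum_R\rho_R^\kappa\le\varepsilon$.

Let $\rho_*$ be the smallest side in this cover. Among the dyadic covers of $K'$ with sides at least $\rho_*$, choose one, $\mathcal R$, that minimizes $\sum_R\rho_R^\kappa$. A minimizer exists because only finitely many cubes with $\rho_*\le\rho_R\le\varepsilon^{1/\kappa}$ meet $K'$. Every cube of $\mathcal R$ meets $K'$, and

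$$
\sum_{R\in\mathcal R}\rho_R^\kappa\le\varepsilon,\qquad\sum_{R\in\mathcal R,\ R\subset R'}\rho_R^\kappa\le\rho_{R'}^\kappa\quad\text{for every dyadic cube }R' .\tag{4.2}
$$

Indeed, if the second inequality failed, we could replace the cubes inside $R'$ by $R'$ itself. This selection is a classical device, known as Melnikov's covering lemma.

*Step 2. The pulses.* For $R\in\mathcal R$, choose $z_R=(x_R,t_R)\in R\cap K'$ and put

$$
I_R=I\cap P^-_{L\rho_R}(z_R)\cap\{t<t_R-5\rho_R^2\}.
$$

The time restriction removes a set of measure at most $CL^{\ell-2}\rho_R^\ell$. By (S1), we can fix $L$ so large that $\rho_R^\ell\le m(I_R)\le C\rho_R^\ell$ for all small $\varepsilon$. Define the bounded function

$$
\varphi=\max_{R\in\mathcal R}\ \rho_R^{D-\ell}\,1_{I_R}.
$$

For small $\varepsilon$, its support stays at a fixed positive distance from $\overline Q\setminus V$. By (4.1) and (4.2),

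$$
\|\varphi\|_{r'}^{r'}\le C\sum_{R}\rho_R^\kappa\le C\varepsilon .\tag{4.3}
$$

We claim that

$$
\int_{P_\rho(z)}\varphi\,dm\le C\rho^D\qquad\text{for all }z\in\overline Q,\ \rho>0 .\tag{4.4}
$$

The maximum over the cubes with $\rho_R>\rho$ is at most $\rho^{D-\ell}1_I$, and $m(I\cap P_\rho(z))\le C\rho^\ell$. The cubes with $\rho_R\le\rho$ for which $I_R$ meets $P_\rho(z)$ lie in a bounded number of dyadic cubes with side in $[\rho,2\rho[$. By (4.2) and $\kappa\le D$, they contribute at most

$$
C\sum\rho_R^D\le C\rho^{D-\kappa}\sum\rho_R^\kappa\le C\rho^D .
$$

This proves (4.4).

Since $D\ge\kappa>0$ is an integer, we have $H_{2N+1}(z,z')\le C\varrho(z,z')^{1-D}$. Choose $i_0$ with $2^{-i_0}>\operatorname{diam}\overline Q$. A decomposition into dyadic shells gives

$$
H_{2N+1}\varphi\le C\sum_{i\ge i_0}2^{i(D-1)}\min\{2^{-iD},\|\varphi\|_1\}=o(1).\tag{4.5}
$$

The last step uses (4.3) and dominated convergence, the $i$-th term being at most $2^{-i}$.

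*Step 3. The principal response.* Let $\zeta^0$ be the function of Lemma 2.2 (ii) for the direction $\varphi w$. By (S2) and (S3), $\zeta_i^0\ge0$ whenever $\pi(i)\le N$.

Fix a chain $i_1,\dots,i_N$ from (S4) and a cube $R\in\mathcal R$, and write $\rho=\rho_R$. Divide $[t_R-5\rho^2,t_R-4\rho^2]$ into $2N-1$ consecutive intervals of equal length. For $1\le j<N$, let $W_j$ be the product of $\{x\in\Omega:|x-x_R|<\rho\}$ with the $2j$-th interval. Then $W_j\subset Q\cap V$, and $m(W_j)\ge C^{-1}\rho^{n+2}$ because $\Omega$ is Lipschitz. Put also $W_0=I_R$ and $W_N=P_{2\rho}(z_R)\cap\overline Q$.

Between a point of $W_{j-1}$ and a point of $W_j$, the time difference is positive and comparable to $\rho^2$, and the spatial distance is at most $C\rho$. By (2.1), the heat kernels between such points are at least $C^{-1}\rho^{-n}$.

It follows that $\zeta^0_{i_1}\ge C^{-1}\rho^{D-n}$ on $W_1$, and each further stage contributes a factor $C^{-1}\rho^2$. Since $D-n+2(N-1)=0$, there is $c_3>0$ such that

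$$
\zeta^0_{i_N}\ge c_3\quad\text{on }U=\overline Q\cap\bigcup_{R\in\mathcal R}P_{2\rho_R}(z_R).\tag{4.6}
$$

The set $U$ is a neighbourhood of $K'$ in $\overline Q$.

*Step 4. Correction and conclusion.* Put $v=[\Lambda(\varphi w)]_+$. By (S2) and Lemma 2.2 (i), $v\le CH_2\varphi$. Lemma 3.2 gives

$$
h=\varphi w+h_v\in\mathcal C,\qquad|h_v|\le CH_2\varphi .
$$

In particular, $\|h\|_{r'}\to0$ by (4.3).

Lemmas 2.1 and 2.2 yield

$$
\begin{aligned}
|(Sh_v)_i|&\le CH_{2N}H_2\varphi\le CH_{2N+1}\varphi&&\text{if }\pi(i)\ge N,\\
|(S(\varphi w))_i|&\le CH_{2N+1}\varphi&&\text{if }\pi(i)>N,\\
|(S(\varphi w))_i-\zeta_i^0|&\le C(H_{2N+1}\varphi+\|\varphi\|_1)&&\text{if }\pi(i)=N .
\end{aligned}
$$

All these bounds are $o(1)$ by (4.3) and (4.5). Outside $V$, we have $|Sh|\le CH_2\varphi\le C\|\varphi\|_1=o(1)$. Together with (S4), (4.6) and the nonnegativity of $\zeta_i^0$ for $\pi(i)=N$, this shows that

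$$
\beta_e\cdot Sh\ge\theta c_3\,1_U-o(1)\qquad\text{a.e. on }Z_e^\theta,\ \text{ for all }e\in\mathcal E .\tag{4.7}
$$

Neither (4.7) nor $\mathcal C$ is affected by the sign changes allowed in Definition 4.1.

Now add the directions $h$ constructed for the finitely many sets $K'$, and call the sum $h_\varepsilon\in\mathcal C$. The union of the sets $U$ is a neighbourhood of $K$, so it contains $Z^\delta$, up to a null set, for some small $\delta=\delta(\varepsilon)>0$. By (4.7), there is $c_4>0$ such that $\beta_e\cdot Sh_\varepsilon\ge c_4$ a.e. on $Z_e^\delta$ for all small $\varepsilon$.

Thus $h_\varepsilon/c_4$ is opening, and its $L^{r'}$ norm tends to zero. Theorem 4.1 gives the remaining assertions. ■

### 4.3 Large contact sets

The next result needs no supply condition.

**Theorem 4.3** *Let $K'\subset K$ be compact and nonempty. Suppose that there are an open set $V\supset K'$ and $\theta>0$ such that $(\beta_e)_i=0$ a.e. on $V\cap Z_e^\theta$ whenever $e\in\mathcal E$ and $\pi(i)<N$. For $N=1$ this always holds. Take $\ell=n+2$ if $K'\subset\Omega\times[0,T]$, and $\ell=n+1$ otherwise. If $\dim K'>\kappa$, then $\operatorname{cap}_r>0$.*

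*Moreover, $\operatorname{cap}_\infty>0$ whenever $K$ contains a set $X\times\{t_0\}$ with $X$ compact and of positive Lebesgue measure in $\mathbb R^n$.*

*Proof* - Let $h$ be opening. By (3.1), $\beta_e\cdot Sh\ge1/2$ a.e. on $Z_e^\delta$ for small $\delta$. Hence $\sum_{\pi(i)\ge N}|(Sh)_i|\ge C^{-1}$ a.e. on $V\cap Z^\delta$, with $C$ independent of $h$. By continuity the same holds everywhere on $K'$. For every probability measure $\nu$ on $K'$, Lemma 2.2 (i) therefore gives

$$
1\le C\int H_{2N}|h|\,d\nu\le C\|\Phi\|_r\|h\|_{r'},\qquad\Phi(z')=\int H_{2N}(z,z')\,d\nu(z).
$$

It suffices to find $\nu$ with $\Phi\in L^r$.

If $D\le0$, the kernel is bounded and any $\nu$ will do. Let $D>0$. There are $s>\kappa$ and a probability measure $\nu$ on $K'$ with $\nu(P_\rho(z))\le C\rho^s$ for all $z$ and $\rho$. For $\kappa\ge0$ this is Frostman's lemma [13, Theorem 8.17], and for $\kappa<0$ we take $s=0$.

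By Fubini's theorem, the function $z\mapsto\nu(P_\rho(z))$ has $L^1$ norm at most $C\rho^\ell$. Its $L^r$ norm is thus at most $C\rho^{\ell/r+s/r'}$. Since $\ell/r+s/r'-D=(s-\kappa)/r'$,

$$
\|\Phi\|_r\le C\sum_{i\ge i_0}2^{iD}\big\|\nu(P_{2^{-i}}(\cdot))\big\|_r\le C\sum_{i\ge i_0}2^{-i(s-\kappa)/r'}<\infty .
$$

For the last assertion, take $N=1$ and the normalized Lebesgue measure on $X\times\{t_0\}$. Integration of the Gaussian shows that $\Phi$ is bounded. ■

## 5 The scalar problem and sharpness

### 5.1 The problem of Bergounioux and Tröltzsch

Consider (1.2) with $c\ge\delta>0$, and with $u_b\ge\delta$ if this bound is present. The latter condition is also implicit in [4], where the constraint set is taken to have interior points. Then $K$ consists of the points in no neighbourhood of which $c+\beta\bar y$ has a positive essential infimum. Put

$$
I_0=\{\bar y<0,\ \bar u<\min(u_b,c+\beta\bar y)\}\cup\{\bar y>0,\ \bar u>0\},
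$$

with $u_b=\infty$ if there is no such bound.

**Corollary 5.1** *(i) Let $\beta\in L^\infty$ have arbitrary sign. Assume that $\mathcal H^n(K)=0$. Assume also that, near each point of $K$, (S1) holds for $I_0\cap Q$ with $\ell=n+2$ or for $I_0\cap\Sigma$ with $\ell=n+1$. If $(\bar y,\bar u)$ is locally optimal for a cost of class $\infty$, then bounded Lagrange multipliers exist.*

*(ii) Let $\beta\ge0$, $c+\beta\bar y>0$ a.e. and $K\ne\emptyset$. Assume that $\bar u$ is positive on a set of positive measure before the first contact time. Then bounded multipliers exist for every cost of class $\infty$ for which $(\bar y,\bar u)$ is locally optimal if and only if $\operatorname{cap}_\infty=0$. If $\dim K>n$, one of these costs has no integrable multiplier.*

*Proof* - We have $B=(-1,1,1)^\top$ and $g=(0,c+\beta y,u_b)^\top$, the last row being omitted if $u_b$ is absent. For small $\theta$, only $e=(\frac12,\frac12,0)$ can have $m(Z_e^\theta)>0$, and $\beta_e=\beta/2$. On $Z_e^\theta$ we have $\beta\bar y\le-\delta/2$. Hence $\bar y\ne0$ on $K$, and on $Z_e^\theta$ the coefficient $\beta$ has the sign of $-\bar y$ and is bounded away from zero.

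(i) Near a contact point with $\bar y<0$, take $w=1$ and the part of $I_0$ where $\bar y<0$. Near a contact point with $\bar y>0$, replace $y$ by $-y$, and take $w=-1$ and the other part of $I_0$. After shrinking $V$ and $\theta$, the supply condition holds with $N=1$. Theorem 4.2 applies with $\kappa=n$.

(ii) By Theorems 4.1 and 4.3, it suffices to find a closing direction. Let $O=\{\bar u=c+\beta\bar y\}$, $\psi=1_{\{\bar u>0\}}$ and $\hat a=a+\beta1_O$. Solve $\zeta=G(\hat a\zeta-\psi)$ and put $h=-\psi+\beta1_O\zeta$. Then $\zeta=Sh$.

Let $L=\|\hat a\|_\infty+1$, and define $G_L$ by $G_L\varphi=G(\varphi-LG_L\varphi)$. The scalar weak maximum principle gives $0\le G_L\le G$. By Lemma 2.1 (ii),

$$
-\zeta=\sum_{i\ge0}\big(G_L(L+\hat a)\big)^iG_L\psi\ \ge\ \sum_{i\ge0}G_L^{i+1}\psi,\qquad G\psi=\sum_{i\ge0}L^iG_L^{i+1}\psi .
$$

Thus $\zeta\le0$, and $\zeta<0$ wherever $G\psi>0$. By (2.1) and the assumption on $\bar u$, this includes $K$.

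Since $O\cap\{\bar u=0\}$ is null, $h=0$ a.e. on $\{\bar u=0\}$. Also $h\le0$ everywhere and $h\le\beta\zeta$ on $O$. Hence $h\in\mathcal C$. As $\zeta$ is continuous and negative on $K$, a positive multiple of $h$ is closing. ■

Under (1.3) the set $K$ is empty, and the hypotheses on $K$ in (i) are void. Eliminating the multipliers of the box constraints from (1.5) gives the adjoint equation and the variational inequalities of [4]. So (i) contains the multiplier theorem of that paper, now on Lipschitz domains, with measurable coefficients and without a sign condition on $\beta$.

### 5.2 The critical dimensions are attained

Let $N\ge1$, and let $Y=Q$ or $Y=\Sigma$, with $\ell=n+2$ or $\ell=n+1$ accordingly. Let $K_0$ be any nonempty compact $m$-null subset of $\Omega\times]0,T]$ in the first case, and of $\partial\Omega\times]0,T]$ in the second. Choose a smooth function $\chi\ge0$ on $\mathbb R^{n+1}$ whose zero set is $K_0$, and a measurable set $O\subset Y$.

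Take $k=N$, $l=1$, $A_i=-\Delta$, $\pi(i)=i$ and $E=(1_Y,0,\dots,0)^\top$, with

$$
f_1=\phi_1(z),\qquad f_i=1_Q\,y_{i-1}+\phi_i(z)\quad(i\ge2).
$$

The constraints are $0\le u\le1+y_N$ on $Y$ and $-1\le u\le1$ elsewhere. Choose the bounded functions $\phi_i$ and the initial value so that the following pair solves (1.1):

$$
\bar y=(0,\dots,0,\chi-1),\qquad\bar u=\chi\ \text{ on }O,\qquad\bar u=\chi/2\ \text{ on }Y\setminus O,\qquad\bar u=0\ \text{ elsewhere}.
$$

This pair is feasible, $K=K_0$ and $m(Z)=0$.

The equation $h=-1+1_O(Sh)_N$ is solved by a Neumann series of positive operators. Its solution belongs to $\mathcal C$ and satisfies $h\le-1$. By (2.1), $(Sh)_N<0$ for $t>0$, so a positive multiple of $h$ is closing.

Suppose that $I=Y\setminus O$ satisfies (S1), as it does for $O=\emptyset$. Then the supply condition of type $(N,\ell)$ holds with $w=1$. Theorems 4.1–4.3 give the following conclusions.

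- If $\kappa>0$ and $\mathcal H^\kappa(K_0)=0$, every cost of class $r$ for which $(\bar y,\bar u)$ is locally optimal has a multiplier in $L^r$.
- If $\dim K_0>\kappa$, the pair $(\bar y,\bar u)$ is optimal for a linear cost $\int F\,u\,dm$ with $F\in L^r$ that has no integrable multiplier.
- For $N=1$, $r=\infty$ and $Y=Q$, the same failure occurs when $K_0$ is a closed ball in a time slice. Hence $\mathcal H^n(K)=0$ cannot be relaxed to $\mathcal H^n(K)<\infty$.

For instance, take $n=3$ and $r=\infty$. With direct supply, the bottleneck may stay closed at one point of $\Omega$ during a whole time interval, since this set has dimension $2<3$. With supply through two equations, the critical dimension drops to $1$. Finitely many contact points are then still allowed, but such an interval is not.

**Remark 5.1** *Condition (S1) cannot be omitted, even if $K$ is a single point. Take $N=1$, $Y=Q$, $K_0=\{z_0\}\subset Q$, and let $O$ be a neighbourhood of $z_0$. For $h\in\mathcal C$ and $\zeta=Sh$, we have $h\le\zeta$ on $O$, and so*

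$$
\zeta^+\le CH_2\zeta^++CH_2(1_{Q\setminus O}|h|).
$$

*Lemma 2.1 (ii) gives $\zeta(z_0)\le C\|h\|_1$. An opening direction has $\zeta(z_0)\ge2$, so $\operatorname{cap}_\infty>0$. By Theorem 4.1, some linear cost with bounded gradient is minimized at $(\bar y,\bar u)$ and has no integrable multiplier.*
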